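# The cost of improving the active-set complexity bound

Claude

*Autonomous unpublished manuscript*

### How long does it take to predict when proximal gradient finds the sparsity pattern?

**Abstract.** Nutini, Schmidt and Hare showed that, on a nondegenerate strongly convex problem with condition number $\kappa$, the proximal gradient method identifies the active set within about $B=\kappa\log(2L\|x^0-x^*\|/\delta)$ iterations. On a given problem the true identification time $T$ may be much smaller. We determine how much computation is needed to find out. We consider rational quadratic problems of bit length $N$, with non-negativity constraints or $\ell_1$-regularization, and exact iterations from the origin with step-size $1/L$. For every $\varepsilon\in(0,1)$, no deterministic multitape Turing machine can distinguish $T=0$ from $T\ge(1-\varepsilon)B$ in time $\kappa^{1-\varepsilon}N^{O(1)}$. This needs no unproved hypothesis. Conversely, $T$ can be computed exactly in time $\kappa^{1+\varepsilon}N^{O(1)}$, although writing down the iterates can take $\Omega(\kappa^2)$ bits. The optimal exponent of $\kappa$ is therefore one.

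## 1 Motivation

Non-negative least squares and the LASSO with a design of full column rank are both of the form

$$
\min_{x\in\mathbb R^n}\ f(x)+g(x),\qquad f(x)=\tfrac12x^THx-b^Tx,\qquad \mu I\preceq H\preceq LI,\quad \mu>0. \tag{1}
$$

Here $g$ is the indicator of $\{x\ge0\}$, or $\lambda\|x\|_1$ with $\lambda>0$. Under a nondegeneracy condition, the proximal gradient (PG) iterates

$$
x^{k+1}=\operatorname{prox}_{g/L}\Big(x^k-\tfrac1L\nabla f(x^k)\Big)
$$

vanish, from some iteration $T$ on, wherever the solution $x^*$ does. Nutini, Schmidt and Hare [17] proved that, up to rounding, $T$ is at most

$$
B=\kappa\log\frac{2L\|x^0-x^*\|}{\delta},\qquad \kappa=\frac L\mu, \tag{2}
$$

where $\delta$ is the nondegeneracy margin.

This bound uses very little information about the problem. One could hope to sharpen it using the spectrum of $H$, the Hessian on the optimal face, the individual margins, or $x^*$ itself. All of these can be computed in polynomial time. We ask how much work any estimate of $T$ must do before it is reliably better than (2).

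Finite identification goes back to Bertsekas [3], and Liang et al. [14] gave an early quantitative estimate. Bounds in the style of (2) now exist for accelerated and splitting methods [23], coordinate methods [6,16], Frank–Wolfe methods [4] and screening rules [15]. The linear rate behind (2) is known to be exact in the worst case [24]. These works do not address how closely a computable bound can follow $T$ on individual problems.

The closest hardness results concern other algorithms. Predicting the path of the simplex method is NP-hard or PSPACE-complete for several pivoting rules [1,7,9]. Online gradient descent can simulate polynomial-space computations when it is fed a suitable sequence of examples [5]. These results exclude fast prediction only under complexity hypotheses, and they do not determine its cost. We obtain an unconditional lower bound and an algorithm with the same exponent. For rational data, exact iterations and $x^0=0$, we show the following on multitape Turing machines.

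- In time $\kappa^{1-\varepsilon}$ times a polynomial in the input length, one cannot tell whether $T=0$ or $T\ge(1-\varepsilon)B$ (Theorem 2). Every valid upper bound computable in that time is therefore at least $(1-\varepsilon)B$ on infinitely many problems with $T=0$ (Corollary 1).
- In time $\kappa^{1+\varepsilon}$ times a polynomial in the input length, one can compute $T$ exactly (Corollary 2).

The lower bound borrows from neural computation. We use the stack encoding of Siegelmann and Sontag [20]. Šíma, Orponen and Antti-Poika [22] showed that a symmetric network with an external clock is Turing universal, and Šíma and Orponen [21] simulated space-bounded computations by autonomous symmetric networks. Geometrically decreasing weights are used in [8,25] to embed circuits in quadratic programs. Our iteration must also be a contraction and supply its own clock. To get the exponent one, it must perform $\Omega(\kappa)$ steps of computation. We achieve this by decoding the iteration number from the slowest mode of $H$.

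The upper bound follows the pattern of fast continued-fraction algorithms [18]. It also replaces a long vector by short ones while preserving signs, an idea of Frank and Tardos [10]. Our replacement is adaptive, takes quasi-linear time, and uses no lattice reduction.

## 2 Notation and assumptions

An *instance* consists of rational $H,b,\mu,L$, and $\lambda$ when present. Its bit length is $N$. We always start from $x^0=0$. The active set is $\mathcal Z=\{i:x_i^*=0\}$. For non-negativity constraints and $\ell_1$-regularization, respectively, the margin is

$$
\delta=\min_{i\in\mathcal Z}\nabla_if(x^*),\qquad\qquad \delta=\lambda-\max_{i\in\mathcal Z}|\nabla_if(x^*)|.
$$

**Assumption 1.** We have $\mathcal Z\ne\emptyset$, $x^*\neq0$ and $\delta>0$.

**Definition 1.** The *identification time* $T$ is the least $k\ge0$ such that $x_i^j=0$ for all $j\ge k$ and all $i\in\mathcal Z$.

We state the result of [17] with rounding and the final proximal step counted.

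**Theorem 1** ([17, Lemma 1 and Corollary 1]). *Under Assumption 1, $T\le\max\{B,0\}+2$.*

The solution of a strictly convex rational quadratic program is computable exactly in polynomial time [13]. Hence so are $\mathcal Z$ and $\delta$, and $B\le\kappa N^{O(1)}$.

Unless stated otherwise, time is measured on a deterministic multitape Turing machine. Constants, including the exponent in $N^{O(1)}$, may depend on $\varepsilon$. We write $z_+$ for the entrywise positive part and $\|\cdot\|$ for the Euclidean or spectral norm.

Any $f$ in (1) can be written in polynomial time as $\frac12\|Ax-y\|^2$ plus a constant, with rational $A$ and $y$. To do so, take an $LDL^T$ factorization of $H$ and write each pivot $r/s=rs/s^2$ as a sum of rational squares, using the binary expansion of $rs$. This gives $H=A^TA$, and we set $y=AH^{-1}b$.

## 3 Programming the proximal gradient method

In this section we show that PG on one fixed problem can imitate an iteration whose linear term is switched by a Boolean circuit.

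**Definition 2.** A *program* consists of:

- a length $K=2^m\ge4$;
- a rational symmetric $p\times p$ matrix $S$ with $\frac14I\preceq S\preceq\frac34I$;
- a rational vector $a\le0$ and a rational matrix $V$;
- a Boolean circuit mapping the $m$ bits of $j$ to a 0/1 *control vector* $c(j)$, for $1\le j<K$.

A *run* has $\hat y^j=a$ and $y^j=0$ for $j\le0$, and

$$
\hat y^j=Sy^{j-1}+a+V\tilde c(j),\qquad y^j=(\hat y^j)_+ \tag{3}
$$

for $1\le j<K$. Here $\tilde c_i(j)=0$ if $c_i(j)=0$, and $\tilde c_i(j)$ is any number in $[\frac12,\frac32]$ if $c_i(j)=1$.

A control that is off is exactly zero. This will allow exact computation with very small signals. We extend the controls by $c(j)=0$ for $j\le0$ and $c(j)=\mathbf 1$ for $j\ge K$.

Our clock will follow the sequence

$$
\phi(j)=\frac{1-(1-\eta)^j}{\eta},\qquad\eta=\frac1{2K}.
$$

Let $I_0=(-\infty,0]$, let $I_j=[\phi(j)-\frac1{16},\phi(j)+\frac1{16}]$ for $1\le j<K$, and let $I_K=[\phi(K)-\frac1{16},\infty)$. The first lemma converts a clock reading into a control vector. Its proof is in the Appendix.

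**Lemma 1.** *Given a program, one can construct in polynomial time a rational network*

$$
\Phi_0(u)=u,\qquad\Phi_l(u)=\big(W_l\Phi_{l-1}(u)+a_l\big)_+\quad(1\le l\le D),
$$

*with $W_1=1$, $a_1=0$ and all $a_l\le0$, such that:*

1. *for $u\in I_j$ and $0\le j\le K$, we have $W_D\Phi_{D-1}(u)+a_D=2c(j)-\mathbf 1$;*
2. *for $u\in I_K$, every entry of every $\Phi_l(u)$ is at least $1$.*

We now place the clock, the network and the program in one strongly convex problem.

**Lemma 2.** *Fix a rational $\varepsilon\in(0,1)$. Given a program with $K\ge2/\varepsilon$ and a nonempty set $\mathcal Z_0\subseteq\{1,\dots,p\}$, one can compute in polynomial time an instance with non-negativity constraints, integers $k_0<k_1$, and a rational $\beta\in(0,1)$ with the following properties.*

1. *The extreme eigenvalues of $H$ are $\mu$ and $L=1$. Moreover, $2K\le\kappa\le3K$ and $\kappa\le k_0\le B\le k_0/(1-\varepsilon)$.*
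2. *There are a block $Y$ of $p$ coordinates and a run of the program such that, for $1\le k<k_1+K$,*
$$\big(x^{k-1}-\nabla f(x^{k-1})\big)_Y=\beta\hat y^{\,k-k_1},\qquad x^k_Y=\beta y^{k-k_1}.$$
3. *Assumption 1 holds, and $\mathcal Z$ is the copy of $\mathcal Z_0$ in $Y$. For $i\in\mathcal Z$ and $k\ge k_1+K$, we have $x_i^{k-1}-\nabla_if(x^{k-1})\le-\beta$.*
4. *All coordinates of $x^k$ outside $Y$ are positive for $k\ge k_1+K-1$.*

*One can also compute an $\ell_1$-regularized instance with the same $H$, iterates, $\mathcal Z$ and $\delta$.*

*Proof.* **Step 1: ending the program.** Choose an integer $G\ge1$ that bounds $\|a+V\tilde c\|$ whenever all entries of $\tilde c$ lie in $[0,\frac32]$. Let $\mathbf 1''$ be the indicator vector of $\mathcal Z_0$, and let $\mathbf 1'=\mathbf 1-\mathbf 1''$. Add a control that is off for all $j<K$, with column

$$
10G(I-S)\mathbf 1'-106Gp\,\mathbf 1''.
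$$

This does not change the runs before step $K$. Continue (3) for $j\ge K$, where all controls are on.

Without its nonpositive $\mathbf 1''$ term, $\hat y^j$ has norm at most $\frac34\|y^{j-1}\|+13Gp$. By induction, this norm and $\|y^j\|$ are at most $52Gp$. Therefore

$$
\hat y^j_i\le52Gp-53Gp\le-1\qquad(i\in\mathcal Z_0,\ j\ge K). \tag{4}
$$

Now freeze all controls at values in $[\frac12,\frac32]$, and let $t$ be the value of the new one. If $a$ and the old columns are omitted, (3) has the fixed point $10tG\mathbf 1'$. The map is a $\frac34$-contraction, so restoring those terms moves the fixed point by at most $4G$. The fixed point thus satisfies

$$
y_i\ge G>0\qquad(i\notin\mathcal Z_0). \tag{5}
$$

From now on $V$ and $c$ include the new control.

**Step 2: the instance.** Take the network of Lemma 1, and put $W_{D+1}=V$ and $a_{D+1}=a$. We use blocks of coordinates numbered $0,\dots,D+1$. Block $0$ is the scalar clock and block $D+1$ is $Y$. Let $W$ have the block $W_l$ in position $(l,l-1)$ and zeros elsewhere. Choose an integer $\omega\ge\max\{2,\|W\|,\|a\|\}$ of polynomial length, and set

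$$
\Gamma_l=\frac{2(4\omega)^l}\eta,\quad\Gamma=\Gamma_{D+1},\quad\vartheta=\frac{\eta^2}{2\omega^D},\quad\xi=\frac{\vartheta}{3\omega\Gamma},\quad\sigma=2\omega\xi,\quad\beta=\xi^{D+1}.
$$

Define $H=I-M$, where

$$
M=\operatorname{diag}(1-\eta,\sigma I,\dots,\sigma I,S)+\xi(W+W^T).
$$

The first term has spectrum in $[\sigma,1-\eta]$, and the second has norm at most $\sigma\le\eta^2$. Hence $\mu I\preceq H\preceq I$ with $\mu=\eta(1-\eta)$, and $2K\le1/\mu\le3K$.

Choose a polynomially bounded integer $\Lambda\ge\log(15/(\eta\beta))$, and put

$$
k_0=\Big\lceil\frac{4\Lambda}{\varepsilon\eta}\Big\rceil,\qquad k_1=k_0+D+1,\qquad R_0=\frac{(1-\eta)^{-k_0}-1}\eta.
$$

Since $\eta k_0$ is polynomially bounded, repeated squaring with rounding finds a rational $R\in[R_0,R_0+\frac1{16}]$ in polynomial time. Let

$$
b=\big(1+\eta R,\ -\xi R,\ \xi^2a_2,\ \dots,\ \xi^{D+1}a_{D+1}\big).
$$

Finally, append two uncoupled coordinates, one with $H_{ii}=b_i=\mu$ and one with $H_{ii}=b_i=1$. They make $\mu$ and $1$ the exact extreme eigenvalues. Both are positive for $k\ge1$ and converge to $1$. All the data have polynomial length.

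**Step 3: the feedback is small.** The iteration is $x^{k+1}=(Mx^k+b)_+$. Write block $0$ as $R+u^k$ and block $l\ge1$ as $\xi^lz_l^k$. Then $u^0=-R$, all $z_l^0=0$, and

$$
\begin{aligned}
u^{k+1}&=(1-\eta)u^k+1+r_0^k, & r_0^k&=\xi^2z_1^k,\\
z_l^{k+1}&=(W_lz_{l-1}^k+a_l+r_l^k)_+, & r_l^k&=\sigma z_l^k+\xi^2W_{l+1}^Tz_{l+1}^k\quad(1\le l\le D),\\
z_{D+1}^{k+1}&=(Sz_{D+1}^k+a+Vz_D^k)_+,
\end{aligned}\tag{6}
$$

where $z_0=u$. The first line needs no projection, because the corresponding entry of $Mx^k+b$ is positive.

We claim that $u^k\le\Gamma_0$ and $\|z_l^k\|\le\Gamma_l$ for all $k$ and all $l\ge1$. If this holds at iteration $k$, then

$$
0\le r_0^k\le\vartheta,\qquad\|r_l^k\|\le3\omega\xi\Gamma=\vartheta. \tag{7}
$$

Since the biases are nonpositive, it follows that

$$
u^{k+1}\le(1-\eta)\Gamma_0+2=\Gamma_0,\qquad\|z_l^{k+1}\|\le\omega\Gamma_{l-1}+1\le\Gamma_l\quad(1\le l\le D),
$$

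and $\|z_{D+1}^{k+1}\|\le\frac34\Gamma+\omega\Gamma_D=\Gamma$. So the claim and (7) hold for every $k$.

**Step 4: the simulation.** By induction, for $k\le k_0$ all $z_l^k$ with $l\ge1$ vanish and

$$
u^k=\frac1\eta-(1-\eta)^k\Big(R+\frac1\eta\Big)\le0.
$$

The choice of $R$ gives $u^{k_0}\in[-\frac1{16},0]$. By (6) and (7), for $j\ge0$,

$$
-\tfrac1{16}\le u^{k_0+j}-\phi(j)\le\vartheta/\eta\le\tfrac1{16}.
$$

Thus $u^{k_0+j}\in I_{\min\{j,K\}}$ for every $j\ge1$.

Put $u^k=-R$ for $k<0$. Induction on $l$, using (7), gives

$$
\|z_l^k-\Phi_l(u^{k-l})\|\le(\omega^l-1)\vartheta\le\tfrac12\qquad(1\le l\le D,\ k\ge0).
$$

For $k\ge1$ the same estimate holds for the arguments of the positive parts. By Lemma 1, the vector $\tilde c(j):=z_D^{k_0+D+j}$ is therefore exactly zero where $c(j)$ is zero, and lies in $[\frac12,\frac32]$ elsewhere.

Consequently $y^j:=z_{D+1}^{k_1+j}$ obeys (3), which proves property 2. The second part of Lemma 1 shows that all entries of $z_1^k,\dots,z_D^k$ are at least $\frac12$ for $k\ge k_0+D+K$. This proves property 4.

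The iterates converge to $x^*$. In the limit, all coordinates outside $Y$ are positive, and $z_{D+1}^*$ is a fixed point of the kind considered in Step 1. Now (4) and (5) give property 3.

**Step 5: the value of $B$.** For $i\in\mathcal Z$ we have $\nabla_if(x^*)=-\beta\lim_j\hat y_i^j$, and this limit lies in $[-3\omega\Gamma,-1]$. Also $1/\eta\le u^*\le2/\eta$ and $\sum_{l\ge1}\xi^l\Gamma_l\le2/\eta$. Hence

$$
\beta\le\delta\le1,\qquad(1-\eta)^{-k_0}\le\|x^*\|\le R+\frac4\eta+2\le\frac5\eta(1-\eta)^{-k_0}. \tag{8}
$$

It follows that $B\ge k_0\eta/\mu\ge k_0\ge\kappa$. Since $\eta\le\varepsilon/4$, it also follows that

$$
B\le\frac1\mu\Big(\frac{k_0\eta}{1-\eta}+\Lambda\Big)\le k_0\Big(\frac1{1-\varepsilon/2}+\frac\varepsilon2\Big)\le\frac{k_0}{1-\varepsilon}. \tag{9}
$$

This completes property 1.

**Step 6: $\ell_1$-regularization.** Because $\|I-H\|\le1-\mu$, every vector $x^k-\nabla f(x^k)$ has norm at most $\|b\|/\mu$. Set $\lambda=1+\|b\|_1/\mu$ and replace $b$ by $b+\lambda\mathbf 1$. For $t\ge-2\lambda$, soft-thresholding $t+\lambda$ at level $\lambda$ gives $t_+$. The iterates and their limit are therefore unchanged. An old partial derivative $\gamma_i\in(0,\lambda)$ at $x^*$ becomes $\gamma_i-\lambda$, whose margin is $\lambda-|\gamma_i-\lambda|=\gamma_i$. So $\delta$ is unchanged too. ∎

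## 4 The lower bound

Programs can simulate Turing machines with only a constant slowdown.

**Lemma 3.** *Fix a rational $\varepsilon\in(0,1)$ and a multitape Turing machine. Suppose it halts on a word $w$ within $t\ge1$ steps. In time polynomial in $|w|$ and $\log t$, one can construct a program with $\max\{t,2/\varepsilon\}\le K=O(t)$ and a coordinate $o$ such that, in every run:*

1. *$y^{K-1}$ vanishes outside $o$;*
2. *if the machine accepts, then $y_o^{K-1}>0$;*
3. *if it rejects, then $y_o^j=0$ for all $j<K$.*

*Proof.* We use a homogeneous version of the construction in [20], written out in the Appendix. It gives a stack machine that simulates the Turing machine in $t'=O(t)$ steps and then stays in its halting configuration. Configurations are nonnegative vectors of fixed dimension, and one entry indicates the accepting state. One step is the map

$$
v\mapsto\big(F_4(F_3(F_2(F_1v)_+)_+)_+\big)_+ \tag{10}
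$$

for fixed rational matrices $F_1,\dots,F_4$. Let $v_w$ be the initial configuration.

The program has four blocks $0,1,2,3$, one for the input of each matrix, and a fifth block $\{o\}$. Let $U$ contain $F_l$ as its map from block $l-1$ to block $l\bmod4$. Its only other nonzero entry is a $1$ from the accepting entry of block $0$ to $o$. Set

$$
S=\tfrac12I+\gamma(U+U^T),\qquad a=0,
$$

with a fixed rational $0<\gamma\le1/(8\|U\|)$. Let $K$ be the least power of two with $K\ge\max\{t,4t'+4,2/\varepsilon\}$.

There are six controls. The first is on only at $j=1$, and its column is $v_w$, placed in block $0$. Each of the others *closes* one block: its column is $-3\|v_w\|_1$ on that block and zero elsewhere. At every step all blocks but one are closed. The open block is $(j-1)\bmod4$ for $j\le K-3$, and $\{o\}$ for $j=K-2$ and $j=K-1$. A circuit of size polynomial in $\log K$ computes this schedule.

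In any run, $y^1=\tilde c_1(1)v_w$ in block $0$ and is zero elsewhere. Inductively $\|y^j\|\le\frac32\|v_w\|$, so closed blocks are set exactly to zero.

For $2\le j\le K-3$, the open block receives input only from the previously open block. The corresponding block of $S$ is exactly $\gamma F_l$, since $U^T$ contributes nothing in that position on a cycle of length four. By positive homogeneity, $y^{K-3}$ is $\tilde c_1(1)\gamma^{K-4}$ times the halting configuration. Finally, $y_o^{K-2}$ is $\gamma$ times its accepting entry, and $y_o^{K-1}=\frac12y_o^{K-2}$. ∎

**Theorem 2.** *Let $\varepsilon\in(0,1)$, and fix either choice of $g$. No deterministic multitape Turing machine running in time $\kappa^{1-\varepsilon}N^{O(1)}$ distinguishes instances with $T=0$ from instances with $T\ge(1-\varepsilon)B$.*

*This holds even for instances that satisfy Assumption 1, have $|\mathcal Z|=1$ and $B\ge\kappa$, and have $\mu$ and $L$ equal to the extreme eigenvalues of $H$.*

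*Proof.* Decreasing $\varepsilon$ strengthens the statement, so take it rational. By the time hierarchy theorem [11], some language is decidable in time $O(2^\ell)$ on words of length $\ell$, but not in time $O(2^{(1-\varepsilon/2)\ell})$.

Given a word $w$ of length $\ell$, apply Lemma 3 with $t=\Theta(2^\ell)$, and then Lemma 2 with $\mathcal Z_0=\{o\}$. This takes time polynomial in $\ell$ and gives an instance with $N=\ell^{O(1)}$ and $\kappa=\Theta(2^\ell)$.

If $w$ is rejected, then $x_o^k=0$ for all $k$, so $T=0$. If $w$ is accepted, then

$$
T=k_1+K>k_0\ge(1-\varepsilon)B.
$$

A machine as in the statement would thus decide the language in time $2^{(1-\varepsilon)\ell}\ell^{O(1)}$, a contradiction. ∎

The accepted words show in particular that the leading constant in (2) cannot be lowered. The rejected words limit every inexpensive refinement of (2).

**Corollary 1.** *Let $\widehat B$ be a rational function of the instance, in the sense of a rational-valued output, that is computable in time $\kappa^{1-\varepsilon}N^{O(1)}$. Suppose $T\le\widehat B$ whenever Assumption 1 holds. Then there are instances with arbitrarily large $\kappa$ for which*

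$$
T=0\qquad\text{and}\qquad\widehat B\ge(1-\varepsilon)B\ge(1-\varepsilon)\kappa.
$$

*Proof.* In the preceding reduction, every accepted word gives $\widehat B>k_0$. Suppose only finitely many rejected words did so. Then testing $\widehat B>k_0$, with a finite table of exceptions, would decide the language too quickly. So infinitely many rejected words give $\widehat B>k_0\ge(1-\varepsilon)B$. ∎

A refined bound may still improve on (2) for many problems, or in lower-order terms. But even with access to $x^*$ and time for $\kappa^{0.99}$ iterations at polynomial precision, it cannot save one percent on all the problems where the true answer is zero.

## 5 A matching upper bound

Running the method does not match Theorem 2. The exact iterate $x^k$ can have $\Omega(k)$ bits, as the coordinate $1-(1-\mu)^k$ in Lemma 2 does. So $\kappa$ iterations can cost $\Omega(\kappa^2)$. Rounding to a fixed number of digits does not remove this cost, because the entry that decides $T$ in Theorem 2 has size $2^{-\Theta(\kappa)}$. We instead compute the supports while skipping almost all of the iterates.

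The notation in this section is local, and any rational step-size $\alpha>0$ is allowed. Put $d=n+1$, and represent $x$ by a positive multiple $v$ of $(x,1)$. With $z=x-\alpha\nabla f(x)$, the next iterate has entries $(z_i)_+$ or $(z_i-\alpha\lambda)_+-(-z_i-\alpha\lambda)_+$. After clearing denominators, one step becomes

$$
\Psi(v)=G_sv,\qquad s=\operatorname{sign}(Cv).
$$

The rows of $C$ are the homogenized arguments of the positive parts, and $G_s$ retains the terms with positive sign. These are integer matrices computable in polynomial time. Their absolute row sums are at most $2^h$ for an integer $1\le h\le N^{O(1)}$. Signs take values in $\{-1,0,1\}$, and $s$ determines the support of the next iterate.

This formula defines $\Psi$ on all of $\mathbb R^d$. The *$m$-itinerary* of $v$ is the sequence

$$
s^j=\operatorname{sign}(C\Psi^j(v)),\qquad0\le j<m.
$$

Call an integer row vector $a$ a *test* if $\|a\|_1\le2^{hm}$. Having a given itinerary amounts to sign conditions on the rows of the matrices $CG_{s^{j-1}}\cdots G_{s^0}$, and these rows are tests. This has two consequences:

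- the vectors with a given itinerary form a convex set;
- the first disagreement between two itineraries yields a test whose signs on the two starting vectors differ.

We write $\tilde O$ to hide polylogarithmic factors. Integers with $\nu$ bits can be multiplied in time $\tilde O(\nu)$ [19]. A product of $m$ matrices $G_s$ can therefore be formed in time $N^{O(1)}\tilde O(m)$, using a balanced product tree.

**Lemma 4.** *Let $v\in\mathbb Z^d$ have entries of at most $\nu$ bits. Its $m$-itinerary can be obtained from the $m$-itineraries of at most $(d^2+1)(d+1)$ adaptively chosen integer vectors with $O(d^2hm)$-bit entries. The additional time is $N^{O(1)}\tilde O(\nu+m)$.*

*Proof.* Every minor of a matrix of tests has absolute value at most $E=2^{hmd}$. Let $\tau$ be the least integer with $2^\tau\ge2d^2E^2$.

We maintain a nonsingular $d\times d$ matrix $A$ of tests, initially the identity, and put $w=Av$. By Cramer's rule, for every test $a$ the vector

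$$
c=|\det A|\,aA^{-1}\quad\text{is integral, with }|c_i|\le E. \tag{11}
$$

Each round has three parts.

*Enclosing $w$.* For $w_i\ne0$, let $e_i=\lfloor\log_2|w_i|\rfloor-\tau$, and round $w_i$ down to a multiple of $2^{e_i}$. Leave zero entries alone. Take the rounded vector, together with the vectors obtained by adding $d2^{e_i}$ to a single entry with $w_i\ne0$. These are the vertices of a simplex containing $w$. Every point $w'$ of the simplex satisfies

$$
|w_i'-w_i|\le d2^{-\tau}|w_i|\qquad\text{for all }i. \tag{12}
$$

*Shortening the vertices.* On the support of $w$, a vertex has entries $r_i2^{e_i}$ with integers $|r_i|\le2^{\tau+2}$. Sort the exponents, and split them into groups wherever consecutive ones differ by more than $2\tau+2$. Shrink each such gap to $2\tau+2$, and shift the least exponent to zero. The result is an integer vector $\bar w$ with $O(d\tau)$-bit entries.

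This preserves the sign of the product with every $c$ in (11). Indeed, a group with least exponent $e$ contributes an integer multiple of $2^e$. All lower groups together contribute at most

$$
dE\,2^{\tau+2}\,2^{e-2\tau-2}<2^e
$$

in absolute value. So the highest group with a nonzero contribution determines the sign, both before and after shortening.

The integer vector $|\det A|A^{-1}\bar w$ therefore has the same itinerary as $A^{-1}$ times the original vertex. Its entries have $O(d^2hm)$ bits. We request this itinerary for each vertex.

*Stopping or exchanging a row.* If the answers all agree, then by convexity they equal the itinerary of $v$, and we stop.

Otherwise we obtain a test $a$ whose vector $c$ has different signs on two vertices. Then $cw'=0$ at some point $w'$ of the simplex, and $c_iw_i\ne0$ for some $i$. Choose $i$ to maximize $|w_i|$ subject to $c_i\ne0$. Then $w_i\ne0$, and (11) and (12) give

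$$
|av|\le|cw|=|c(w-w')|\le d^2E2^{-\tau}|w_i|\le\frac{|w_i|}{2E}. \tag{13}
$$

Replace row $i$ of $A$ by $a$. The matrix stays nonsingular because $c_i\ne0$.

It remains to count rounds. Suppose a row is replaced $d+1$ times, and let $a^0,\dots,a^d$ be its first $d+1$ occupants. Their values $a^jv$ are nonzero, and (13) gives $|a^{j+1}v|\le|a^jv|/(2E)$. These $d+1$ tests satisfy a nontrivial integer relation whose coefficients are minors, up to sign, and so are bounded by $E$. If $j$ is the first index with a nonzero coefficient, then

$$
|a^jv|\le E\sum_{j'>j}|a^{j'}v|<\frac{E}{2E-1}|a^jv|\le|a^jv|,
$$

a contradiction. So there are at most $d^2$ exchanges and $d^2+1$ rounds.

A round needs one product tree, comparisons of itineraries, and polynomially many additions, shifts and multiplications of integers with $\nu+N^{O(1)}m$ bits. Determinants and adjugates can be computed without division [2]. This gives the stated time. ∎

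**Theorem 3.** *For every $\varepsilon>0$, the supports of the first $k$ exact PG iterates for (1) can be computed in time $k^{1+\varepsilon}N^{O(1)}$. This holds for any rational constant step-size, whose length is counted in $N$, and does not require Assumption 1.*

*Proof.* We show by induction on a fixed integer $r\ge0$ that, for every integer $\ell\ge2$, the $\ell^r$-itinerary of a vector with $\nu$-bit integer entries can be computed in time

$$
N^{O(1)}\tilde O(\nu+\ell^{r+1}).
$$

The exponent of $N$ may depend on $r$. For $r=0$, evaluate $Cv$.

For $r\ge1$, Lemma 4 reduces the task to polynomially many vectors with $N^{O(1)}\ell^r$ bits. For each of them, divide the $\ell^r$ steps into $\ell$ segments of length $\ell^{r-1}$. Find the itinerary of a segment by the induction hypothesis. Then multiply its matrices $G_s$ by a product tree, and apply the product to obtain the exact starting vector of the next segment.

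Entries grow by at most $h$ bits per step, so all these vectors have $N^{O(1)}\ell^r$ bits. Each segment thus costs $N^{O(1)}\tilde O(\ell^r)$, which completes the induction. The recursion has constant depth and processes its lists sequentially, so these bounds hold on a multitape machine.

Now take $r>1/\varepsilon$ and $\ell=\max\{2,\lceil k^{1/r}\rceil\}$, starting from $v=(0,\dots,0,1)$. ∎

**Corollary 2.** *Under Assumption 1, for every $\varepsilon>0$ the identification time $T$ can be computed exactly in time $\kappa^{1+\varepsilon}N^{O(1)}$.*

*Proof.* In polynomial time, compute $x^*$, $\mathcal Z$, $\delta$ and an integer $k$ with $\max\{B,0\}+2\le k\le\kappa N^{O(1)}$. By Theorem 1, the first $k$ supports determine $T$. Apply Theorem 3. ∎

## 6 General step-size and other variants

This section gives three extensions, all proved in the Appendix. For a constant step-size $\alpha<2/L$ and $\mu<L$, Theorem 1 holds with $B$ replaced by

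$$
B_\alpha=\frac{\log\big(3\|x^0-x^*\|/(\delta\alpha)\big)}{\log(1/Q(\alpha))},\qquad Q(\alpha)=\max\{|1-\alpha L|,|1-\alpha\mu|\}
$$

(see [17, Corollary 2]). The larger step-sizes considered there lead to the same threshold.

**Corollary 3.** *Let $\alpha=2/(L+\mu)$, or let $\alpha=\bar\alpha/L$ for a fixed rational $\bar\alpha\in[1,2)$. For instances with $\mu<L$, Theorem 2 and Corollaries 1 and 2 hold with $B_\alpha$ in place of $B$.*

We have not proved the lower bound for step-sizes below $1/L$.

Definition 1 concerns only the zeros of $x^*$. One may instead ask for the first iteration $T'$ from which the whole support agrees with that of $x^*$.

**Corollary 4.** *Let the step-size be $1/L$, let Assumption 1 hold, and let $\varepsilon\in(0,1)$. Then $T'$ can be computed exactly in time $\kappa^{1+\varepsilon}N^{O(1)}$, but not in time $\kappa^{1-\varepsilon}N^{O(1)}$.*

Theorem 2 relies on exact iterations and on the Turing machine model. Both restrictions can be removed at the price of a complexity hypothesis. Call a PG sequence *$\rho$-inexact* if an arbitrary error of norm at most $\rho$ is added before each proximal step. The strong exponential time hypothesis (SETH) [12] implies that satisfiability of circuits with $v$ inputs cannot be decided in time $2^{(1-\varepsilon)v}$ times a polynomial in the circuit size.

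**Corollary 5.** *Fix a rational $\varepsilon\in(0,1)$, either choice of $g$, and step-size $1/L$. From a circuit with $v$ inputs one can construct, in polynomial time, an instance with $\kappa=O(2^v)$ satisfying Assumption 1 and a rational $\rho>0$ such that:*

1. *if the circuit is unsatisfiable, every $\rho$-inexact sequence has identification time $0$;*
2. *if it is satisfiable, every $\rho$-inexact sequence has identification time at least $(1-\varepsilon)B$.*

*Under SETH for random-access machines, no such machine distinguishes these cases in time $\kappa^{1-\varepsilon}N^{O(1)}$, where $N$ includes the length of $\rho$.*

## Appendix

*Proof of Lemma 1.* We describe an acyclic network of positive-part units with nonpositive biases. Inserting copy units $z\mapsto z_+$ makes it layered. The first unit is $z=u_+$. For $u\in I_0$, every unit is zero.

For $1\le j\le K$ we have $\phi(j)-\phi(j-1)=(1-\eta)^{j-1}\in[\frac12,1]$. Repeated squaring with rounding computes, in time polynomial in $m$, a multiple $\theta_j$ of $\frac1{16}$ with

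$$
\big|\theta_j-\big(\phi(j)-\tfrac14\big)\big|\le\tfrac1{16}.
$$

Then $0<\theta_j<K$. If $u\in I_i$ with $i\ge1$, we have $z-\theta_j\ge\frac18$ when $i\ge j$, and $z-\theta_j<0$ when $i<j$.

A *comparator* consists of the three units in

$$
\chi(t)=\big((16t)_+-(16t-1)_+\big)_+.
$$

For $t\le0$ all three vanish. For $t\ge\frac18$ all three are at least $1$, and $\chi(t)=1$. Form $e=\chi(z-\theta_1)$ and $e'=\chi(z-\theta_K)$. The pair $(e,e')$ equals $(1,0)$ on $I_1,\dots,I_{K-1}$ and $(1,1)$ on $I_K$.

Every Boolean circuit can be built from NOR gates and the constant $1$. We represent the constant by $e$, and a NOR gate with inputs $g_1,g_2$ by

$$
(e-g_1-g_2+2e')_+.
$$

This computes NOR on $I_1,\dots,I_{K-1}$. On $I_K$ it returns $1$ when both inputs are $1$.

For $u\in I_j$ with $1\le j<K$, we recover the bits of $j$ by binary search, starting from the highest. Let $j'$ consist of the bits already found, then a $1$, then zeros. A polynomial-size circuit computes the $m+4$ binary digits of $\theta_{j'}$. Let $\hat\theta$ be their weighted sum, which is less than $K$ whatever the digits are. The next bit of $j$ is

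$$
\chi(z-\hat\theta+Ke').
$$

On $I_K$, the argument of this comparator is at least $z\ge1$. By induction, all recovered bits and all gates equal $1$ there.

Feed the recovered bits to the circuit of the program. For each output $g_i$, put the unit $(2g_i-1)_+$ in the last layer. Both assertions follow, and the construction takes polynomial time. ∎

*Construction of the map (10).* Replace each tape by two binary stacks, using a fixed-length code for tape symbols. This slows the machine by a constant factor. Let $r$ be the number of stacks. A *rule* specifies a state and, for each stack, whether it is empty or has top symbol $0$ or $1$. Exactly one rule applies to each configuration. It selects a new state and, for each stack, a push, a pop or no change. Rules for halting states change nothing.

Following [20], encode a stack $w_1w_2\cdots$, read from the top, as $q=\sum_i(2w_i+1)4^{-i}$. Then $q=0$ for an empty stack, $q\in[\frac14,\frac12)$ for top symbol $0$, and $q\in[\frac34,1)$ for top symbol $1$. A configuration vector consists of the constant $1$, the indicator vector of the state, and these stack values. We copy the constant through every layer, so no biases are needed. Other nonnegative values are copied as required.

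1. The first layer computes $(4q-i)_+$ for $i=0,1,2,3$ and each stack. Then $(4q)_+-(4q-1)_+$ indicates a nonempty stack, and $(4q-2)_+-(4q-3)_+$ indicates top symbol $1$. The indicators of all three cases are thus linear in this layer.
2. For each rule, the second layer adds its state indicator and its $r$ stack indicators, subtracts $r$, and takes the positive part. The result $\pi$ is $1$ if the rule applies and $0$ otherwise.
3. For each rule and stack, the third layer computes $(\psi(q)-4(1-\pi))_+$. Here $\psi(q)$ is $q$ for no change, $(q+2w+1)/4$ for pushing $w$, and $4q-2w-1$ for popping $w$. Since $\psi\le4$ on $[0,1]$, this is the new stack value if $\pi=1$, and zero otherwise.
4. The fourth layer sums over the rules to obtain the new stack values and state indicators.

This gives (10). ∎

*Proof of Corollary 3.* For these step-sizes $1/\log(1/Q(\alpha))=O(\kappa)$, so the proof of Corollary 2 applies.

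For the lower bound, change the last appended coordinate in Lemma 2 to have $H_{ii}=b_i=L$, with $L=2-\mu$ or $L=\bar\alpha$. In the second case, take $K$ large enough that $\mu\le2-\bar\alpha$. The prescribed step-size is then $\alpha=1$, and $Q(1)=1-\mu$.

The changed coordinate has iterates $1-(1-L)^k\to1$, and all other iterates are as before. We still have $\|I-H\|\le1-\mu$, so Step 6 applies. Since

$$
\mu\le\log\frac1{1-\mu}\le\log\frac1{1-\eta},
$$

the estimates (8) and (9) give $k_0\le B_\alpha\le k_0/(1-\varepsilon)$. The rest of the argument is unchanged. ∎

*Proof of Corollary 4.* Let $\Delta=\min_{i\notin\mathcal Z}|x_i^*|$. The PG map is a $(1-1/\kappa)$-contraction, so all coordinates outside $\mathcal Z$ are nonzero after $\kappa\log(2\|x^*\|/\Delta)\le\kappa N^{O(1)}$ iterations. Theorems 1 and 3 now give the upper bound.

For the lower bound, repeat the proof of Theorem 2 with $\mathcal Z_0=\{1,\dots,p\}$. By properties 2–4 of Lemma 2, $T'\le k_1+K-1$ if and only if $y^{K-1}=0$. By Lemma 3, this happens exactly when the machine rejects. ∎

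*Proof of Corollary 5.* Use the scalar program with $S=\frac12$, $a=-1$ and $V=4$. Let $K$ be the least power of two with $K\ge\max\{4,2^{v+1},2/\varepsilon\}$. Let $c(j)$ be the value of the given circuit on the lowest $v$ bits of $j$. Apply Lemma 2 with $\mathcal Z_0=\{1\}$.

If the circuit is unsatisfiable, the $\mathcal Z$ entry of the exact gradient step is at most $-\beta$ at every iteration. If it is satisfiable, this entry is at least $\beta$ at some iteration after $k_1$.

Put $\rho=\mu\beta/2$. By contraction, the inexact iterates stay within $\rho/\mu=\beta/2$ of the exact ones, and so do the arguments of the proximal operator. The signs above are therefore preserved, which proves both cases for non-negativity constraints. The perturbed arguments remain above $-2\lambda$, so Step 6 of Lemma 2 also applies to the inexact sequences.

An algorithm distinguishing the two cases in time $\kappa^{1-\varepsilon}N^{O(1)}$ would decide satisfiability in time $2^{(1-\varepsilon)v}$ times a polynomial. ∎
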